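# Exact Worst-Case Accuracy of Attitude Estimation for Accelerating Vehicles using IMU and GPS Measurements with Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case error with which the tilt of an accelerating vehicle can be estimated from a gyroscope and an accelerometer. The sensor errors and the speed have known bounds. The acceleration and angular velocity are arbitrary, and the model is not linearized. Whenever the limit is below 90°, it is the root of a scalar shooting problem, and an explicit weighted average of the accelerometer signal attains it in finite time from every initial attitude. Without a magnetometer, even exact GPS position and velocity do not lower this limit. If the sensor errors are constant biases, the error that can be guaranteed at a given time is unchanged, while the asymptotic error falls exactly to the non-causal limit for arbitrary errors. Given an exact magnetometer, we also find the limit for the full attitude in two cases: without GPS (again below 90°), and with GPS errors of bounded size. In the second case a one-sided non-collinearity condition on the apparent acceleration replaces the speed bound.

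*Key words:* VTOL, UAV, attitude estimation, apparent acceleration, worst-case accuracy.

## 1 Introduction

The control of vertical take-off and landing (VTOL) unmanned aerial vehicles depends on attitude information drawn from an inertial measurement unit (IMU). Classical observers treat the accelerometer as a gravity sensor (Mahony et al., 2008), or change mode when an acceleration is detected (Rehbinder and Hu, 2004). However, the quantity actually measured is the *apparent acceleration*. Roberts and Tayebi (2011) stress how serious the difference can be: if a VTOL vehicle experiences no aerodynamic force, its accelerometer returns the thrust, whatever the attitude.

The usual remedy is velocity aiding, as in Martin and Salaün (2008) and Hua (2010). Roberts and Tayebi (2011) build this idea into a position controller that uses GPS, accelerometer and magnetometer signals directly. Constant gyro biases are treated by Grip et al. (2012) and Berkane and Tayebi (2017). Van Goor et al. (2023) obtain almost global convergence without a magnetometer, assuming exact sensors and persistent excitation. A second remedy, used for example by Laidig and Seel (2023), is to average the accelerometer signal in a frame stabilized by the gyroscope. For bounded errors, set-valued observers enclose the attitude when known reference directions are measured (Sanyal et al., 2008; Brás et al., 2013), and Hernandez et al. (2015) bound the indistinguishable trajectories in vision-aided navigation. To our knowledge, none of this work gives the best accuracy that *any* estimator can guarantee on an accelerating vehicle.

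For small rotations about one axis, the question reduces to differentiating a signal in bounded noise. That problem goes back to Landau (1913), and its optimal causal solution is a finite difference; see Seeber and Haimovich (2023, Proposition 3.1 and Theorem 4.1). It suggests an error of $2\sqrt{\beta V/g}$ for a gyro error $\beta$ and a speed $V$. The rigid-body problem has two further difficulties. The gyro error multiplies the unknown velocity, and a subset of the sphere with diameter $2\theta$ need not fit in a cap of radius $\theta$.

In this paper we solve the nonlinear problem. Following the method of optimal recovery (Micchelli and Rivlin, 1977), we match an estimator with a pair of indistinguishable motions. Both come from one scalar differential equation. For bounded sensor errors, bounded speed and limits below 90°, we show that:

1. A specific average in the gyro-stabilized frame is exactly optimal for the tilt, for every permitted estimation delay.
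2. Exact GPS measurements do not improve the worst case when there is no magnetometer.
3. Knowing that the errors are constant biases gives no gain at a fixed time. Asymptotically it gives exactly the gain that access to future measurements gives for arbitrary errors.
4. With an exact magnetometer, the same equation gives the limit for the full attitude.

Finally, replacing the speed bound by a one-sided non-collinearity condition, we find the limit for the complete sensor set of Roberts and Tayebi (2011), with an exact magnetometer and bounded errors in all other sensors.

## 2 Background

Section 2.1 fixes the attitude conventions and error measures. Section 2.2 records two identities used to construct indistinguishable motions.

### 2.1 Attitude Representation

Let $e_1,e_2,e_3$ be the canonical basis of $\mathbb R^3$. The Earth is taken as flat and non-rotating, and the inertial vector $e_3$ points down. The attitude $R\in SO(3)$ maps inertial coordinates to body coordinates. The *tilt* is the unit vector $\gamma=Re_3$, which carries the roll and pitch information.

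We write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors, and $\operatorname{dist}(R,R')\in[0,\pi]$ for the rotation angle of $R^{\mathsf T}R'$. These are metrics on the unit sphere and on $SO(3)$. The *latitude* of a unit vector $n$ is $\arcsin(e_3^{\mathsf T}n)$.

### 2.2 Skew-symmetric matrices and reflections

Let $S(x)y=x\times y$, and let $M_j=I-2e_je_j^{\mathsf T}$ for $j=1,2$. For every orthogonal matrix $Q$ and every unit vector $n$,

$$
QS(x)Q^{\mathsf T}=\det(Q)\,S(Qx),\qquad \angle(n,M_1n)=2\arcsin|e_1^{\mathsf T}n|. \tag{1}
$$

The reflection $M_2$ fixes the vertical plane $\Pi=\operatorname{span}(e_1,e_3)$.

## 3 Attitude Estimation Using IMU and GPS Measurements

Sections 3.1 and 3.2 state the model and the problem. Section 3.3 defines a critical angle and a weighting function, and Section 3.4 constructs indistinguishable motions. The main theorem is proved in Section 3.5. Constant biases are treated in Section 3.6 and the magnetometer in Section 3.7.

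### 3.1 Equations of Motion

Let $p$, $v$ and $r_2$ be the position, velocity and apparent acceleration in the inertial frame, and let $\omega$ be the body angular velocity. A *motion* is a solution of

$$
\dot p=v,\qquad \dot v=ge_3+r_2,\qquad \dot R=-S(\omega)R, \tag{2}
$$

where $r_2$ and $\omega$ are arbitrary locally integrable functions. For a VTOL vehicle, $r_2=-u_tR^{\mathsf T}e_3+\delta$, where $u_t$ and $\delta$ are the thrust and aerodynamic force per unit mass. We assume no model for $\delta$.

The gyroscope and accelerometer readings are

$$
\omega_y=\omega+\eta_\omega,\qquad b_2=Rr_2+\eta_a, \tag{3}
$$

with measurable errors $\eta_\omega,\eta_a$. A *scenario* is a motion together with its sensor errors. Relations between measurable signals are understood almost everywhere.

### 3.2 Problem Formulation

**Assumption 1.** $\|\eta_\omega\|\le\beta$ and $\|\eta_a\|\le\alpha$, for known constants $\beta>0$ and $0\le\alpha<g$.

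**Assumption 2.** $\|v\|\le V$, for a known constant $V>0$.

Adding a constant to $v$ does not affect (3). The upper bounds that use Assumption 2 therefore also hold when $V$ bounds the airspeed in an unknown constant wind.

An *estimator with lag* $d\in[0,\infty)$ is any rule that assigns an estimate for time $t$ to the readings on $[0,t+d]$. It is *causal* if $d=0$. No continuity or limit on memory is imposed. Its error is $\angle(\hat\gamma,\gamma)$ for the tilt and $\operatorname{dist}(\hat R,R)$ for the full attitude. Our objective is to find the *accuracy limit*

$$
\inf_{\text{estimators}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}\ \text{error}(t). \tag{4}
$$

### 3.3 Critical Angle and Weighting Function

Let $\phi_a=\arcsin(\alpha/g)$. For $\theta\in(\phi_a,\pi/2)$ define

$$
T_1=\frac{\theta-\phi_a}{\beta},\quad T_2=\min\{d,T_1\},\quad J=[-T_1,T_2],\quad \phi(s)=\theta-\beta|s|. \tag{5}
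$$

On $J$ we consider the scalar equation

$$
\dot u=g\sin\phi-\alpha-\beta z,\qquad z=\sqrt{\max\{V^2-u^2,0\}},\qquad u(-T_1)=-V. \tag{6}
$$

In the motions constructed below, $\phi$ is a tilt that the gyroscope fails to report, and $u$ is the resulting velocity along a body axis. The tilt can stay hidden only while $|u|\le V$.

**Lemma 1.** *Equation (6) has a unique solution, and $u(T_2)$ depends continuously on $(\theta,\beta,V)$. If $u(T_2)\le V$, then $|u|<V$ in the interior of $J$.*

**Proof:** Solutions exist on $J$ because the right-hand side is continuous and bounded. The forcing $g\sin\phi-\alpha$ is positive in the interior of $J$, so $\dot u>0$ at every interior point where $|u|\ge V$. Thus $u>-V$ in the interior, and a solution that reaches $V$ at an interior point increases strictly afterwards, with $z=0$. This proves the last statement.

On $[-V,V-\epsilon]$, the slope of $u\mapsto-z$ is bounded above. Gronwall's inequality for the squared difference of two solutions gives uniqueness until $V$ is reached, and hence on all of $J$. Continuous dependence follows from uniqueness and the Arzelà–Ascoli theorem. ∎

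As $\theta\downarrow\phi_a$, we have $u(T_2)\to-V$. We define the *critical angle* by

$$
\theta^*(d)=\min\{\theta\in(\phi_a,\pi/2):\ u(T_2)=V\}, \tag{7}
$$

and set $\theta^*(d)=\pi/2$ if there is no such root. It is independent of $d$ for $d\ge\pi/(2\beta)$. We call this value the *smoothing angle* $\theta_s$, and we call $\theta_f=\theta^*(0)$ the *filtering angle*.

Integrating (6) and using $z\le V$ gives

$$
\int_{\phi_a}^{\theta_f}(g\sin\phi-\alpha)\,d\phi\le\beta V(2+\pi/2).
$$

In particular, $\theta_f\to0$ as $(\alpha,\beta)\to0$. For $\alpha=0$, put $\kappa=\beta V/g$. When the angles are below $\pi/2$, the same integration gives

$$
2\kappa\le1-\cos\theta_f\le\kappa(2+\theta_f),\qquad
\kappa\le1-\cos\theta_s\le\kappa(1+\theta_s). \tag{8}
$$

Consequently $\theta_f=2\sqrt\kappa+O(\kappa)$ and $\theta_s=\sqrt{2\kappa}+O(\kappa)$ as $\kappa\to0$.

**Lemma 2.** *Let $\theta=\theta^*(d)<\pi/2$, and let $k$ be a positive solution of*

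$$
\dot k=-\beta\,\frac uz\,k \tag{9}
$$

*in the interior of $J$. Then $k$ extends to an absolutely continuous function on $J$, with $k(-T_1)=0$, and*

$$
\int_Jk\,(g\sin\phi-\alpha)\,ds=V\Big(k(T_2)+\int_J\sqrt{\dot k^2+\beta^2k^2}\,ds\Big). \tag{10}
$$

**Proof:** By Lemma 1, $z>0$ in the interior, so $k$ is continuously differentiable there. It increases near $-T_1$, where $u<0$, and decreases near $T_2$, where $u>0$. Hence it is bounded, $\dot k$ is integrable, and the extension is absolutely continuous.

Since $\dot u\le g\beta(s+T_1)$, we have

$$
z\le\sqrt{2V(u+V)}\le\sqrt{Vg\beta}\,(s+T_1).
$$

Therefore $\dot k/k$ is not integrable near $-T_1$, and $k(-T_1)=0$.

Multiplying (6) by $k$ and integrating by parts, the left side of (10) becomes

$$
Vk(T_2)+\int_J(-\dot ku+\beta kz)\,ds.
$$

By (9), both $-\dot ku+\beta kz$ and $V(\dot k^2+\beta^2k^2)^{1/2}$ equal $\beta kV^2/z$. ∎

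### 3.4 Indistinguishable Motions

We describe a motion through the inertial direction $n=R^{\mathsf T}e_1$ of its first body axis. Every Lipschitz curve $n$ on the sphere can be realized in this way. Indeed, starting from any compatible attitude, it suffices to solve

$$
\frac{d}{dt}R^{\mathsf T}=S(n\times\dot n)R^{\mathsf T}. \tag{11}
$$

**Lemma 3.** *Suppose that a motion satisfies*

$$
\|\dot n\|\le\beta,\qquad |n^{\mathsf T}r_2|\le\alpha. \tag{12}
$$

*For $j=1$ or $2$, define its mirror motion by $R'=M_1RM_j$ and $v'=M_jv$. Give the original motion the errors*

$$
\eta_\omega=-\omega_2e_2-\omega_3e_3,\qquad \eta_a=-(n^{\mathsf T}r_2)e_1, \tag{13}
$$

*and give the mirror motion the opposite errors. Then both satisfy Assumption 1 and have the same readings (3). Moreover, $\angle(\gamma,\gamma')=2\arcsin|e_3^{\mathsf T}n|$, and $R'=R$ whenever $n=e_j$.*

**Proof:** By (1), $\omega'=-M_1\omega=(\omega_1,-\omega_2,-\omega_3)^{\mathsf T}$. Since $M_je_3=e_3$, we also have $r_2'=M_jr_2$, $R'r_2'=M_1Rr_2$ and $\gamma'=M_1\gamma$. Both scenarios therefore give

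$$
\omega_y=\omega_1e_1,\qquad b_2=(I-e_1e_1^{\mathsf T})Rr_2.
$$

The identity

$$
\dot n=R^{\mathsf T}(\omega_3e_2-\omega_2e_3) \tag{14}
$$

shows that $\|\eta_\omega\|=\|\dot n\|$, so Assumption 1 follows from (12). The angle formula follows from (1) and $e_1^{\mathsf T}\gamma=e_3^{\mathsf T}n$. Finally, $R^{\mathsf T}M_1R=I-2nn^{\mathsf T}$, which equals $M_j$ when $n=e_j$. ∎

Such a motion can reach every latitude below the critical angle without violating the speed bound.

**Lemma 4.** *Let $\phi_a<\theta<\theta^*(d)$. There exist $\beta'\in(0,\beta)$ and $V'\in(0,V)$ with the following property. Define $J$ and $\phi$ by (5), with $\beta'$ in place of $\beta$, and let $n=\cos\phi\,e_1+\sin\phi\,e_3$. Then there is a Lipschitz function $v:J\to\Pi$, starting at $-V'n(-T_1)$, such that*

$$
\|v\|<V,\qquad n^{\mathsf T}(\dot v-ge_3)=-\alpha. \tag{15}
$$

*If $d\ge\pi/(2\beta)$, then $(\phi,v)$ has a periodic extension satisfying (15), in which $\phi$ is a triangular wave with slopes $\pm\beta'$ and values in $[-\theta,\theta]$.*

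**Proof:** Since $\theta<\theta^*(d)$, the solution of (6) ends below $V$. By Lemma 1, we can choose $\beta'$ and $V'$ so close to $\beta$ and $V$ that the solution $(u,z)$ for these parameters satisfies $u(T_2)<V'$. Then $u^2+z^2=V'^2$ on $J$.

Let $\chi:J\to[0,1]$ be Lipschitz, zero near $-T_1$, $0$ and $T_2$, and equal to one outside a set of measure $\epsilon$. Put $w=-\operatorname{sgn}(\dot\phi)\chi z$, which is Lipschitz. With $n^\perp=-\sin\phi\,e_1+\cos\phi\,e_3$, define

$$
\dot{\bar u}=g\sin\phi-\alpha+w\dot\phi,\qquad \bar u(-T_1)=-V',\qquad v=\bar u\,n+w\,n^\perp. \tag{16}
$$

Since $n^{\mathsf T}\dot v=\dot{\bar u}-w\dot\phi$, the equality in (15) holds. Also $0\le\bar u-u\le\beta'V'\epsilon$ and $|w|\le z$, so $\|v\|<V$ for small $\epsilon$.

If $d\ge\pi/(2\beta)$, taking $\beta'$ close to $\beta$ ensures that $T_2=T_1$. The profile then ends at $\phi_a$, and

$$
0\le\bar u(T_1)+V'\le2g(1-\cos\theta)/\beta'.
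$$

Continue (16) with $w=0$ while $\phi$ descends at rate $\beta'$ to a value $\phi_1$ and returns to $\phi_a$. During this excursion, $\bar u$ decreases monotonically by

$$
\frac2{\beta'}\int_{\phi_1}^{\phi_a}(\alpha-g\sin\phi)\,d\phi.
$$

This amount is zero for $\phi_1=\phi_a$ and at least $2g(1-\cos\theta)/\beta'$ for $\phi_1=-\theta$. An intermediate choice returns $\bar u$ to $-V'$ and closes the period. ∎

### 3.5 Tilt Estimator

The proposed estimator expresses the accelerometer signal in a frame propagated by the gyroscope, and averages it with the weight of Lemma 2:

$$
\dot\Phi=-S(\omega_y)\Phi,\qquad \Phi(0)=I,\qquad f=\Phi^{\mathsf T}b_2, \tag{17}
$$

$$
m(t)=-\int_Jk(s)f(t+s)\,ds,\qquad \hat\gamma(t)=\Phi(t)\frac{m(t)}{\|m(t)\|}. \tag{18}
$$

The weight is computed once from $(\alpha,\beta,V,d)$. No initial attitude estimate is needed.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

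*(a) If $\theta^*(d)<\pi/2$, then in every scenario the estimator (17)–(18) is well defined and satisfies*

$$
\angle(\hat\gamma(t),\gamma(t))\le\theta^*(d)\qquad\text{for all }t\ge T_1.
$$

*(b) Every estimator with lag $d$, even one that also receives $p$ and $v$ exactly, has a scenario in which*

$$
\limsup_{t\to\infty}\angle(\hat\gamma(t),\gamma(t))\ge\theta^*(d).
$$

*Hence, with or without GPS, the accuracy limit for the tilt equals $\theta^*(d)$ if $\theta^*(d)<\pi/2$, and is at least $\pi/2$ otherwise.*

**Proof:** We begin with (a), writing $\theta=\theta^*(d)$. The rotation $E=\Phi^{\mathsf T}R$ satisfies

$$
\dot E=S(\Phi^{\mathsf T}\eta_\omega)E,\qquad f=E(\dot v-ge_3)+\Phi^{\mathsf T}\eta_a. \tag{19}
$$

Fix $t\ge T_1$ and a unit vector $e$, and put $n(s)=E(t+s)^{\mathsf T}e$. Then $\|n\|=1$, $n^{\mathsf T}\dot n=0$ and $\|\dot n\|\le\beta$. It follows that

$$
\Big\|\frac d{ds}(kn)\Big\|\le\sqrt{\dot k^2+\beta^2k^2}.
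$$

Integration by parts, Assumption 2 and (10) now give

$$
\Big|\int_Jk\,n^{\mathsf T}\dot v(t+s)\,ds\Big|
\le V\Big(k(T_2)+\int_J\sqrt{\dot k^2+\beta^2k^2}\,ds\Big)
=\int_Jk\,(g\sin\phi-\alpha)\,ds.
$$

Combining this with (19) and $\|\eta_a\|\le\alpha$, we obtain

$$
e^{\mathsf T}m(t)\ge g\int_Jk(s)\big(e_3^{\mathsf T}n(s)-\sin\phi(s)\big)\,ds. \tag{20}
$$

Suppose that $\angle(e,E(t)e_3)<\pi/2-\theta$. Since $n$ moves at speed at most $\beta$,

$$
\angle(n(s),e_3)<\pi/2-\theta+\beta|s|=\pi/2-\phi(s).
$$

Thus (20) gives $e^{\mathsf T}m(t)>0$ for every such $e$. In particular, $m(t)\ne0$.

Let $\vartheta=\angle(m(t),E(t)e_3)$, which equals $\angle(\hat\gamma(t),\gamma(t))$. Turning $E(t)e_3$ away from $m(t)$ through the angle $\max\{0,\pi/2-\vartheta\}$ produces a unit vector $e$ with $e^{\mathsf T}m(t)\le0$. If $\vartheta>\theta$, this contradicts the preceding conclusion. This proves (a).

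For (b), choose angles $\theta_i>\phi_a$ increasing strictly to $\theta^*(d)$. We construct the scenario in successive rounds, each lasting at least one unit of time. Round $i$ uses the pair $(n,v)$ of Lemma 4 for $\theta_i$, whose initial velocity we denote by $v_0$.

1. With error-free sensors, and within the speed bound, bring the vehicle to $v=v_0$ and an attitude with $n=e_2$.
2. Keeping $v=v_0$, move $n$ at speed $\beta$, first horizontally to $e_1$ and then in $\Pi$ to latitude $\phi_a$. Here $|n^{\mathsf T}r_2|=g|e_3^{\mathsf T}n|\le\alpha$.
3. Follow the pair of Lemma 4, and let $t_i$ be the instant when $\phi=\theta_i$. If the profile ends before $t_i+d$, it ends at latitude $\phi_a$. In that case keep $n$ and $v$ constant until $t_i+d$.

Condition (12) holds during steps 2 and 3. Lemma 3 with $j=2$ therefore provides a second continuation of step 1 with the same IMU readings. It starts from the same attitude. It also has the same velocity and position throughout, because $v\in\Pi$.

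The estimator returns the same value at $t_i$ for both continuations, whereas their tilts are $2\theta_i$ apart. Its error is thus at least $\theta_i$ for one of them. We retain that continuation and proceed to the next round. ∎

**Remark 1.** Gentle VTOL flight already comes close to the worst case. Take $\alpha=0$, $v=ue_1$, $\dot\phi=\beta$ and $\dot u=g\tan\phi$. This is level flight with $\delta=0$ and $u_t=g/\cos\phi$, so the accelerometer reads only the thrust, as observed by Roberts and Tayebi (2011). The mirror motion differs by a half-turn about the thrust axis. As $u$ passes from $-V$ to $V$, the hidden tilt grows from zero to $\arccos(e^{-2\kappa})=2\sqrt\kappa\,(1+O(\kappa))$. GPS reveals the inertial direction of this tilt, but not its direction in the body frame. On sufficiently exciting trajectories, GPS can of course be useful.

The limit can also be approached by observers of the customary finite-dimensional kind.

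**Corollary 1.** *Let Assumptions 1 and 2 hold with $\theta_f<\pi/2$, and let $\lambda,\epsilon>0$. There exist $L$ and constants $c_1,\dots,c_L$ such that the observer*

$$
\dot x_j=-S(\omega_y)x_j-j\lambda x_j-b_2,\qquad
\hat\gamma=\frac{\sum_{j=1}^Lc_jx_j}{\big\|\sum_{j=1}^Lc_jx_j\big\|}
$$

*has, for every initial state and every scenario, a well-defined output with error at most $\theta_f+\epsilon$ at all sufficiently large times.*

**Proof:** Taking $e=E(t)e_3$ in (20) gives the uniform bound

$$
\|m(t)\|\ge g\int_Jk\,(\cos\beta s-\sin\phi)\,ds>0.
$$

Since $k(-T_1)=0$, the extension of $k$ by zero belongs to $W^{1,1}(-\infty,0)$. The sums $\sum_jc_je^{j\lambda s}$ are dense in this space. To see this, write a smooth function vanishing near $-\infty$ as $xq(x)$, with $x=e^{\lambda s}$, and approximate $q$ in $C^1[0,1]$ by polynomials.

Let $\Delta$ be the difference between such a sum and $k$. Apart from a decaying initial-condition term, $\Phi^{\mathsf T}\sum_jc_jx_j-m$ equals $-\int_{-t}^0\Delta(s)f(t+s)\,ds$. By (19) and integration by parts, its norm is at most

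$$
(g+\alpha+\beta V)\|\Delta\|_{L^1}+3V\|\dot\Delta\|_{L^1}.
$$

This can be made arbitrarily small relative to the lower bound on $\|m\|$. ∎

### 3.6 Constant Sensor Biases

Many observers model the sensor errors as unknown constants. The next theorem determines how much this knowledge is worth.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\eta_\omega$ and $\eta_a$ are constant. Consider causal estimators, with or without exact measurements of $p$ and $v$.*

*(a) If $\theta_f<\pi/2$, then at each fixed time $t\ge(\theta_f-\phi_a)/\beta$ the smallest worst-case tilt error is $\theta_f$.*

*(b) If $\theta_s<\pi/2$, then the accuracy limit (4) for the tilt is $\theta_s$.*

**Proof:** We first establish the lower bounds. Suppose that a spherical curve $\tilde n$ has a Lipschitz derivative and constant speed $\tilde\beta\in(0,\beta]$. Suppose also that $\tilde v$ takes values in $\Pi$ and that $(\tilde n,\tilde v)$ satisfies (15). Define the attitude by

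$$
R^{\mathsf T}e_1=\tilde n,\qquad R^{\mathsf T}e_3=\dot{\tilde n}/\tilde\beta.
$$

By (14), $\omega_2=-\tilde\beta$ and $\omega_3=0$. The errors (13) are then the constants $\tilde\beta e_2$ and $\alpha e_1$. Thus Lemma 3 with $j=2$ gives two constant-bias scenarios with identical IMU and GPS readings.

We obtain such pairs by perturbation. Let $(n,v)$ be a Lipschitz pair in $\Pi$ satisfying (15) on a compact interval, and let $\tilde n$ be uniformly close to $n$. Put $q=e_2\times\tilde n$. For a constant $\mu\in\Pi$, define $\tilde v$ by the same initial value as $v$ and

$$
\dot{\tilde v}=\dot v-\frac{(\tilde n-n)^{\mathsf T}(\dot v-ge_3)}{\tilde n^{\mathsf T}n}\,n+qq^{\mathsf T}\mu. \tag{21}
$$

Then $\tilde v$ stays in $\Pi$ and $\tilde n^{\mathsf T}(\dot{\tilde v}-ge_3)=-\alpha$. Moreover, $\|\tilde v\|<V$ when $\tilde n-n$ and $\mu$ are small enough.

For (a), take $\theta\in(\phi_a,\theta_f)$ and shift the pair of Lemma 4 so that it ends at time $t$. Extend it backwards by constants, which preserves (15). During the constant part, let $\tilde n$ travel at speed $\beta'$ around a small circle that joins the subsequent arc tangentially at its starting point. Elsewhere let $\tilde n=n$. For a small enough circle, (21) with $\mu=0$ gives two scenarios on $[0,t]$ whose tilts at $t$ are $2\theta$ apart. They extend to all later times at constant velocity. Letting $\theta\uparrow\theta_f$ gives the lower bound, and Theorem 1(a) gives the upper bound.

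For (b), take $\theta\in(\phi_a,\theta_s)$ and the periodic pair of Lemma 4, with lowest latitude $\phi_1$. Consider the smooth regular closed curve with

$$
\text{latitude}=\frac{\theta+\phi_1}2+\frac{\theta-\phi_1}2\cos\sigma,\qquad
\text{longitude}=\epsilon\sin\sigma,
$$

where longitude is measured from $e_1$. Let $\tilde n$ traverse it at constant speed, with the same period and peak times as $\phi$. As $\epsilon\to0$, $\tilde n$ tends uniformly to $n$ and its speed tends to $\beta'<\beta$.

The integral of $qq^{\mathsf T}$ over a period tends to that of $n^\perp(n^\perp)^{\mathsf T}$. The latter is positive definite on $\Pi$, since $\phi$ is not constant. Hence there is a choice of $\mu$, tending to zero with $\epsilon$, that makes $\tilde v$ periodic. We obtain two scenarios with the same readings for all time, whose tilts are $2\theta$ apart once in every period. The limit superior of the error is at least $\theta$ in one of them. Letting $\theta\uparrow\theta_s$ gives the lower bound.

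It remains to attain $\theta_s$ causally. For given IMU readings, a hypothesis

$$
\xi=(\eta_\omega,\eta_a,R(0),v(0))
$$

determines $(R_\xi,v_\xi)$ by integration, continuously in $\xi$. Let $\Xi_t$ be the set of hypotheses that satisfy Assumptions 1 and 2 on $[0,t]$. These sets are compact and decreasing, and their intersection $\Xi_\infty$ contains the true hypothesis. Let $\hat\gamma(t)$ be the center of a smallest spherical cap containing

$$
\Gamma_t=\{R_\xi(t)e_3:\ \xi\in\Xi_t\}.
$$

This is a causal rule.

Fix a small $\epsilon>0$. By compactness, for all large $t$ every $\xi\in\Xi_t$ has a partner $\xi'\in\Xi_\infty$ whose gyro and accelerometer biases differ from its own by at most $\epsilon\beta$ and $\epsilon g$. Subtract the biases of $\xi'$ from the readings. Both motions explain the corrected readings on $[0,t]$ within these smaller error bounds. Theorem 1(a) therefore gives, for large $t$,

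$$
\angle(R_\xi(t)e_3,R_{\xi'}(t)e_3)\le2\theta_f^\epsilon,
$$

where $\theta_f^\epsilon$ is the filtering angle for the bounds $\epsilon\beta$ and $\epsilon g$.

Every hypothesis in $\Xi_\infty$ also explains the future readings. Theorem 1(a) with $d=\pi/(2\beta)$ thus places all the vectors $R_{\xi'}(t)e_3$ in one cap of radius $\theta_s$. Hence $\Gamma_t$ lies in a cap of radius $\theta_s+2\theta_f^\epsilon$, and the smallest cap is no larger. Since $\gamma(t)\in\Gamma_t$ and $\theta_f^\epsilon\to0$ as $\epsilon\to0$, the limit superior of the error is at most $\theta_s$. ∎

For $\alpha=0$ and small $\kappa$, bias estimation therefore improves the asymptotic worst case by a factor close to $\sqrt2$, and no settling time can be guaranteed for this improvement. The lower bounds in Theorem 2 use rapid rolling. A prior bound on $\omega$ may reduce these limits.

### 3.7 Magnetometer Measurements

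We now estimate the full attitude.

**Assumption 3.** The vector $b_1=Rr_1$ is measured exactly, where $r_1$ is a known, constant, non-vertical unit vector.

Choose the horizontal axes so that $e_1\perp r_1$. Write the projection of $ge_3$ on the plane $r_1^\perp$ as $g_\perp\bar e$, where $\|\bar e\|=1$ and $g_\perp=g\|r_1\times e_3\|$. Then $e_1,\bar e$ is an orthonormal basis of that plane.

Since $\dot b_1=b_1\times\omega$, the readings determine

$$
\omega_c=\dot b_1\times b_1+b_1b_1^{\mathsf T}\omega_y=\omega+(b_1^{\mathsf T}\eta_\omega)b_1.
$$

In this section we use $\omega_c$ in place of $\omega_y$ in (17), and choose $\Phi(0)$ from the readings so that $\Phi(0)r_1=b_1(0)$. The rotation $E=\Phi^{\mathsf T}R$ then satisfies

$$
E(0)r_1=r_1,\qquad \dot E=(b_1^{\mathsf T}\eta_\omega)\,E\,S(r_1). \tag{22}
$$

Thus $E$ is a rotation about $r_1$ through an unknown angle $\psi$, with $|\dot\psi|\le\beta$. An estimate of $\psi$ gives an estimate $\hat R=\Phi\hat E$ with the same angular error.

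**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha<g_\perp$, and let $\theta_\perp^*(d)$ be the critical angle computed with $g_\perp$ in place of $g$. If $\theta_\perp^*(d)<\pi/2$, it is the accuracy limit for estimating $R$ with lag $d$ from $(\omega_y,b_1,b_2)$, and it is attained in finite time.*

**Proof:** We use Section 3.3 and Lemma 4 with $g_\perp$, $\bar e$ and $r_1^\perp$ in place of $g$, $e_3$ and $\Pi$.

In the proof of Theorem 1(a), restrict $e$ to $r_1^\perp$. By (22), $n(s)$ stays in this plane, where $ge_3^{\mathsf T}n=g_\perp\bar e^{\mathsf T}n$. That proof then shows that the projection of $m(t)$ on $r_1^\perp$ is nonzero and lies within $\theta_\perp^*(d)$ of $E(t)\bar e$. We take for $\hat E(t)$ the rotation about $r_1$ that sends $\bar e$ to the direction of this projection.

For the lower bound, start each round from $R=I$ and $v=0$, and use

$$
n=\cos\phi\,e_1+\sin\phi\,\bar e. \tag{23}
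$$

By (11), $R$ is then a rotation about $r_1$. Lemma 3 with $j=1$ gives a mirror motion with the same initial state, and $R'=R^{\mathsf T}$ by (1). Both motions have $b_1=r_1$ and the same speed, and $\operatorname{dist}(R,R')=2|\phi|$.

The initial velocity $v_0$ of Lemma 4 has a negative $e_1$ component. We reach this component through a small negative excursion of $\phi$, with $\dot v=g_\perp\tan\phi\,e_1$. We then reach the $\bar e$ component by accelerating along $\bar e$ with $\phi=0$. In both steps $n^{\mathsf T}r_2=0$ and $\|v\|\le\|v_0\|$. Next we raise $\phi$ to $\phi_a$ at constant velocity. The round is completed as in Theorem 1(b). ∎

Finally, we add GPS and remove the speed bound.

**Assumption 4.** The position and velocity are measured with errors of norm at most $P$ and $N$, where $P,N\in(0,\infty]$. An infinite bound means that the measurement is absent. The apparent acceleration satisfies $-\bar e^{\mathsf T}r_2\ge c$, with $c>\alpha$. These constants are known.

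The last inequality implies $\|r_1\times r_2\|\ge c$. It is a one-sided version of the non-collinearity condition of Roberts and Tayebi (2011), and it holds whenever $\|\dot v\|\le g_\perp-c$.

Define

$$
\ell(\phi)=\frac{c\sin\phi-\alpha}{\cos\phi},\qquad 0\le\phi<\pi/2.
$$

This function is strictly increasing, since its derivative is $(c-\alpha\sin\phi)/\cos^2\phi$. We call $\theta\in(0,\pi/2)$ *feasible* if some scalar function $x$ with an absolutely continuous derivative satisfies

$$
\ddot x(s)\ge\ell(\beta s),\qquad |\dot x(s)|\le N,\qquad |x(s)|\le P,\qquad 0\le s\le\theta/\beta. \tag{24}
$$

Let $\theta_G$ be the supremum of the feasible angles.

**Theorem 4.** *Under Assumptions 1, 3 and 4, the accuracy limit for causal estimation of $R$ is $\theta_G$. One estimator has error at most $\theta_G$ for all $t>\theta_G/\beta$. With velocity aiding alone ($P=\infty$, $N<\infty$), $\theta_G$ is the root in $(\arcsin(\alpha/c),\pi/2)$ of*

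$$
\int_{\arcsin(\alpha/c)}^{\theta_G}\ell(\phi)\,d\phi=2\beta N. \tag{25}
$$

*If also $\alpha=0$, then $\theta_G=\arccos\big(e^{-2\beta N/c}\big)$.*

**Proof:** Identify $r_1^\perp$ with $\mathbb C$ by $-\bar e\mapsto1$ and $e_1\mapsto i$, and choose the sign of $\psi$ so that $E$ acts as $e^{i\psi}$. The projections $a$ of $r_2$ and $f_\perp$ of $f$ satisfy

$$
\operatorname{Re}a\ge c,\qquad \operatorname{Im}a=e_1^{\mathsf T}\dot v,\qquad |e^{i\psi}a-f_\perp|\le\alpha. \tag{26}
$$

Consider two scenarios, indexed by 1 and 2, with the same readings on $[0,t]$. Put

$$
\phi=\frac{\psi_2-\psi_1}2,\qquad x=\frac{e_1^{\mathsf T}(p_1-p_2)}2,\qquad \rho=\frac{\operatorname{Re}(a_1+a_2)}2.
$$

Then $|\dot\phi|\le\beta$, $|x|\le P$, $|\dot x|\le N$ and $\rho\ge c$. By (26), $|e^{-i\phi}a_1-e^{i\phi}a_2|\le2\alpha$. Taking the imaginary part gives

$$
|\ddot x\cos\phi-\rho\sin\phi|\le\alpha. \tag{27}
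$$

If $\cos\phi$ vanished at a time $s_0$, then (27) would give $|\ddot x(s)|\ge(c-\alpha)/(2\beta|s-s_0|)$ near $s_0$, contradicting integrability. Hence two consistent angles never differ by an odd multiple of $\pi$.

Fix one consistent angle function $\psi_0$. Choose the continuous real representative of every other one so that $|\psi-\psi_0|<\pi$ on $[0,t]$. By (26), each satisfies $\operatorname{Re}(e^{-i\psi}f_\perp)>0$ almost everywhere. Thus $\psi_0,\psi_1,\psi_2$ lie in a common open half-circle at some instant. At that instant $|\psi_2-\psi_1|<\pi$, and by continuity this holds throughout $[0,t]$.

Suppose now that $t>\theta_G/\beta$ and $\phi(t)>\theta_G$. Choose $\theta$ with $\theta_G<\theta\le\min\{\phi(t),\beta t\}$. Then

$$
\beta s\le\phi(t-\theta/\beta+s)<\pi/2\qquad\text{for }0\le s\le\theta/\beta.
$$

By (27) and the monotonicity of $\ell$, a time shift of $x$ satisfies (24). This contradicts the definition of $\theta_G$. Exchanging the two scenarios excludes $\phi(t)<-\theta_G$ as well. All consistent values of $\psi(t)$ therefore lie in an interval of length $2\theta_G$. The midpoint of a shortest arc containing them has error at most $\theta_G$.

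For the lower bound, fix $\theta\in(0,\theta_G)$ and take a solution of (24) for a larger angle. Replace it by $(1-\epsilon')x(s+\epsilon)$, with $\epsilon$ and then $\epsilon'$ small. Since $\ell$ is strictly increasing, this gives a solution for $\theta$ that satisfies both bounds strictly. By changing it on a short initial interval, we may also assume that $\ddot x=\ell(\beta s)$ near $s=0$. On $[0,\theta/\beta]$ set

$$
\phi=\beta s,\qquad \rho=\frac{\ddot x\cos\phi+\alpha}{\sin\phi}\ge c.
$$

The function $\rho$ equals $c$ near zero, and is therefore integrable.

Precede this solution by a smooth curve from $(x,\dot x)=(0,0)$ to $(x(0),\dot x(0))$ that respects both bounds and has $\ddot x=0$ at its ends. Such a curve is obtained by moving slowly to a point near $x(0)$ and then accelerating briefly. On this part set $\phi=\arctan(\ddot x/\rho)$, with a constant $\rho\ge c$ so large that $|\dot\phi|\le\beta$.

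Now start from $R=I$ and $e_1^{\mathsf T}v=0$, a state reachable under Assumption 4, and follow (23) with

$$
r_2=\ddot x\,e_1-\rho\,\bar e.
$$

Since $n^{\mathsf T}r_2$ equals $0$ or $-\alpha$, Lemma 3 applies with $j=1$. As in Theorem 3, the two motions have the same IMU and magnetometer readings. Let the GPS report the averages of their positions and of their velocities. Its errors then have norms $|x|$ and $|\dot x|$, so both scenarios satisfy Assumption 4. Their final attitudes are $2\theta$ apart. Repeating such rounds as in Theorem 1(b), with $\theta\uparrow\theta_G$, proves the lower bound.

If $P=\infty$, feasibility requires $\int_0^\theta\max\{\ell,0\}\,d\phi\le2\beta N$. This condition is also sufficient, as the choice $\dot x(0)=-N$, $\ddot x=\max\{\ell(\beta s),0\}$ shows. This gives (25), and the case $\alpha=0$ follows by integrating $c\tan\phi$. ∎

## 4 Numerical Example

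We evaluate the limits for the gyro bias and magnetic field used in the simulations of Roberts and Tayebi (2011). These give $\beta=0.004$ rad/s and $g_\perp=g/\sqrt{10}$, with $g=9.81$ m/s². We take $\alpha=0$ and consider causal estimators. The first three rows use $V=10$ m/s, and their intervals follow from (8). The last row uses $N=0.5$ m/s, $P=\infty$ and $c=2$ m/s² in Theorem 4.

| Sensors added to the gyroscope and accelerometer | Gyro error | Estimated quantity | Accuracy limit |
|---|---|---|---|
| None, or exact GPS | Arbitrary | Tilt | 7.3° to 7.6° |
| None, or exact GPS | Constant | Tilt | 5.1° to 5.5° |
| Magnetometer | Arbitrary | Full attitude | 13.0° to 13.9° |
| Magnetometer and GPS velocity | Arbitrary | Full attitude | 3.6° |

The optimal estimator for the first row averages over about 33 s. The last two rows include the heading error, which the first two do not.

## 5 Conclusion

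The best worst-case tilt accuracy available from a gyroscope and an accelerometer has been determined for bounded sensor errors and bounded speed, whenever it is below 90°. An explicit global estimator attains it, and finite-dimensional observers approach the causal limit. GPS alone does not lower this limit. Constant biases lower it only asymptotically, from the filtering angle to the smoothing angle. With an exact magnetometer, we have also obtained the limit for the full attitude without GPS and, under a one-sided non-collinearity condition, with GPS. The lower bounds apply to every estimator that uses these sensors and prior bounds, whether it is a filter, an adaptive observer or a learned algorithm.

We have not determined the exact limits above 90°, with magnetometer errors, or under additional bounds on acceleration and angular velocity. Recursive realizations of the set-based estimators in Theorems 2(b) and 4 also remain to be found.
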